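# Two elementary inequalities give a short proof of the MaxGeomHash sample-size theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Large $k$-mer sets are routinely compared through random samples, whose size governs both cost and accuracy. Hera, Koslicki, and Martínez recently introduced the sampler MaxGeomHash. Their main theorem states that, with parameter $b$ and independent uniform hash values, the sample drawn from $n\ge b$ distinct elements has expected size $b\lg(n/b)+\mathcal O(b)$, with variance $\Theta(1)$ for fixed $b$ as $n\to\infty$. Here, we give a short, self-contained proof that never evaluates a binomial probability. One pointwise inequality, summed over two geometric series, gives the expectation and bounds the variance by $49b$. This step needs only pairwise independence. Under full independence, one covariance shows that the variance is at least $b/64$ for $n\ge32b$. The same two steps handle the variant $\alpha$-MaxGeomHash. We also show that the lower bound on the variance can fail under pairwise independence alone.

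**Keywords:** Random sampling, sketching, MaxGeomHash, occupancy problems, pairwise independence.

## Introduction

Sequence collections are often too large to compare exactly, so their $k$-mer sets are replaced by sketches. MinHash (Broder 1997) keeps a fixed number of elements, and FracMinHash (Irber et al. 2022) keeps a fixed fraction of them.

MaxGeomHash (MGH for short) lies between the two (Hera, Koslicki, and Martínez 2026). It sends each element to a geometrically distributed bucket and keeps at most $b$ elements per bucket. Its main guarantee, Theorem 1 of that paper, is that the sample size has logarithmic expectation and, for fixed $b$, variance of constant order. Font et al. (2027) have since studied the size in more detail.

A direct analysis meets two obstacles. Each bucket contributes a truncated binomial variable, whose moments are awkward to sum. The buckets are also dependent, which matters most when the variance is bounded from below.

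In this work, we avoid both obstacles. We first compare the sample size with the value it would take if every bucket received exactly its expected load. A single mean-square estimate then controls the expectation and the variance together. For the lower bound, we correlate the sample size with the load of one bucket, and this is the only estimate that uses more than pairwise independence. The only outside tools are the triangle, Markov, and Cauchy–Schwarz inequalities.

## Results

This section gives 1) the model and earlier work; 2) the size theorems for both variants; and 3) an example showing the limits of pairwise independence. All proofs are in Methods.

### Theory of the sample size

#### A brief overview of sampling with geometric buckets

**Model and objective.** A data stream has distinct elements $x_1,\dots,x_n$, and a hash function $h$ maps each of them to a bit string. Let $\rho_j$ be the position of the first 1 in $h(x_j)$. Element $x_j$ is sent to bucket $\rho_j$. Bucket $i$ has an integer capacity $f_i\ge1$, and if it receives more than $f_i$ elements it keeps the $f_i$ with the largest hash values. The sample $\mathcal S$ consists of all kept elements. Writing $Y_i=|\{j:\rho_j=i\}|$ for the *load* of bucket $i$, we want the expectation and variance of

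$$S=|\mathcal S|=\sum_{i\ge1}\min(Y_i,f_i).$$

We call $\mathcal S$ a *random sample* if subsets of the same size are equally likely. Throughout, $\lg=\log_2$.

**Assumptions on the hash function.** Hera, Koslicki, and Martínez (2026) neglect collisions and treat the $\rho_j$ as geometric. Accordingly, we let each $h(x_j)$ be an infinite string of independent fair bits, so that $\mathbb P\{\rho_j=i\}=2^{-i}$. Finite strings are treated at the end of Methods. We distinguish two assumptions:

- **(I)** The strings $h(x_1),\dots,h(x_n)$ are mutually independent.
- **(P)** The strings $h(x_1),\dots,h(x_n)$ are pairwise independent.

The original analysis takes the $\rho_j$ to be i.i.d., as in (I). The original theorem also speaks of a strongly universal family, which usually means only (P). Under either assumption, $Y_i$ is a sum of $n$ uncorrelated indicators, so

$$\mathbb E[Y_i]=\mu_i:=n2^{-i},\qquad \mathbb V[Y_i]\le\mu_i. \tag{1}$$

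**An occupancy view.** Under (I), the loads form an infinite urn scheme (Karlin 1967). If all capacities equal $b$, then $S=K_1+\dots+K_b$, where $K_r$ counts the buckets of load at least $r$. The case $b=1$ is classical, and the variance then tends to 1. With a Poisson number of elements, this follows from a telescoping sum (Dutko 1989). With $n$ elements, it has been obtained by depoissonization (Hitczenko and Louchard 2001; Bogachev, Gnedin, and Yakubovich 2008).

For general $r$, Louchard, Prodinger, and Ward (2005) find the asymptotic moments of $K_r$, and Ben-Hamou, Boucheron, and Ohannessian (2017) bound its variance from above. To deduce the full theorem from results on the individual $K_r$, one must still control their dependence on $r$ and, for the lower bound, their covariances. Gerin (2026) gives an elementary analysis of HyperLogLog that is close to ours in spirit.

**At-a-glance comparison.** Table 1 lists the closest approaches and their tools.

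| Work | Quantity | Conclusion | Assumption | Main tools |
|---|---|---|---|---|
| Louchard et al. (2005) | $K_r$, fixed $r$ | asymptotic moments | (I) | extreme-value asymptotics |
| Bogachev et al. (2008) | $K_1$ | limit of the variance | (I) | poissonization, depoissonization |
| Ben-Hamou et al. (2017) | $K_r$ | variance upper bound | (I) | Efron–Stein, negative association |
| Lemma 1 (this paper) | $S$ | expectation, variance upper bound | (P) | triangle inequality |
| Lemma 2 (this paper) | $S$ | variance lower bound | (I) | Markov, Cauchy–Schwarz |

Table 1: Approaches to the occupancy of geometric buckets.

#### The MaxGeomHash algorithm

In the standard variant, $f_i=b$ for all $i$. The following statement contains Theorem 1 of Hera, Koslicki, and Martínez (2026), with explicit constants.

**Theorem 1.** *Let $n\ge b\ge1$ be integers, and let $\theta$ be the fractional part of $\lg(n/b)$. Under (P), and hence under (I), MGH with parameter $b$ satisfies*

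$$\bigl|\mathbb E[S]-b\lg(n/b)-b(2^\theta-\theta)\bigr|\le7\sqrt b,\qquad \mathbb V[S]\le49b.$$

*In particular, $\mathbb E[S]=b\lg(n/b)+\mathcal O(b)$ with an absolute implied constant. Under (I), moreover, $\mathcal S$ is a random sample and*

$$\mathbb V[S]\ge b/64\qquad\text{whenever } n\ge32b.$$

*Thus, under (I), $\mathbb V[S]=\Theta(1)$ for every fixed $b$ as $n\to\infty$.*

If $n\le b$, nothing is discarded and $S=n$.

#### The α-MaxGeomHash algorithm

For $\alpha\in(0,1)$, the variant $\alpha$-MGH uses the capacities $f_i=\lfloor2^{\beta i}\rfloor$, where $\beta=\alpha/(1-\alpha)$. The same argument recovers Theorem 2 of the original paper, with a smaller error term.

**Theorem 2.** *Fix $\alpha\in(0,1)$, and let $\theta$ be the fractional part of $(1-\alpha)\lg n$. Under (P), $\alpha$-MGH satisfies*

$$\mathbb E[S]=\Bigl(2^\theta+\frac{2^{\beta(1-\theta)}}{2^\beta-1}\Bigr)n^\alpha+\mathcal O(n^{\alpha/2}),\qquad \mathbb V[S]\le49n^\alpha,$$

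*where the implied constant depends only on $\alpha$. Under (I), moreover, $\mathcal S$ is a random sample and $\mathbb V[S]\ge n^\alpha/128$ for all sufficiently large $n$.*

The coefficient of $n^\alpha$ is strictly convex in $\theta$. At $\theta=0$ and $\theta=1$ it equals $(2^{\beta+1}-1)/(2^\beta-1)$, the constant in the original statement. That constant is therefore the maximum of an oscillating coefficient.

### Pairwise independence alone does not keep the variance away from zero

The lower bound in Theorem 1 cannot be extended to (P). The original claim $\mathbb V[S]=\Theta(1)$ should therefore be read in the i.i.d. model in which it is introduced.

**Theorem 3.** *Fix $b\ge1$. For each $n=2^r\ge2b$, there is a random hash function satisfying (P) for which MGH has $\mathbb V[S]=\mathcal O(b^2r^2/n)$. In particular, $\mathbb V[S]\to0$ along these $n$.*

## Discussion

We proved the size theorem for MGH from two lemmas that allow arbitrary capacities. The proof needs no exponential tail bounds, poissonization, integral transforms, or negative association, and it computes no covariance between two buckets. It also shows that the expectation and the upper bound on the variance hold under pairwise independent hashing.

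Several ingredients are classical. Bounding a variance from below through a linear statistic is the idea behind the projection method (Hájek 1968) and the bounds of Cacoullos (1982). Removing one element and appealing to symmetry is familiar from the Good–Turing estimator (Good 1953). The affine maps in the proof of Theorem 3 are a standard strongly universal family (see Wegman and Carter 1981). We also claim no novelty for splitting the buckets at $\lg(n/b)$. The simplification comes from inequality (2) below, which makes the errors summable on both sides of this split, and from using a single bucket for the lower bound.

The supplemental proofs of Hera, Koslicki, and Martínez (2026) and the text of Font et al. (2027) were not available to us. We have therefore not compared our proof with theirs line by line, and we claim no priority for the refined terms in Theorems 1 and 2. Our constants are not optimized, and we do not treat similarity estimation.

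## Methods

### Two inequalities for arbitrary capacities

Write $\|X\|=\mathbb E[X^2]^{1/2}$, and let

$$M=\sum_{i\ge1}\min(\mu_i,f_i).$$

Since $\mathbb E[\min(Y_i,f_i)]\le\min(\mu_i,f_i)$, we have $\mathbb E[S]\le M$.

**Lemma 1.** *Under (P), both $|\mathbb E[S]-M|$ and $\sqrt{\mathbb V[S]}$ are at most*

$$\sum_{i\ge1}\min\bigl(\sqrt{\mu_i},\,f_i/\sqrt{\mu_i}\bigr).$$

*Proof.* For $y\ge0$ and $\mu,f>0$,

$$|\min(y,f)-\min(\mu,f)|\le\min(1,f/\mu)\,|y-\mu|. \tag{2}$$

If $\mu\le f$, this says that truncation at $f$ does not increase distances. If $\mu>f$, the left side is $0$ for $y\ge f$, and for $y<f$ it is $f-y\le f-(f/\mu)y=(f/\mu)(\mu-y)$.

Apply (2) to each bucket. By (1), $\|Y_i-\mu_i\|\le\sqrt{\mu_i}$, so the triangle inequality gives

$$\|S-M\|\le\sum_{i\ge1}\min(1,f_i/\mu_i)\sqrt{\mu_i}.$$

Finally, $\|S-M\|^2=(\mathbb E[S]-M)^2+\mathbb V[S]$. ∎

**Lemma 2.** *Under (I), if $\mathbb E[S]\le n/4$ and bucket $k$ satisfies $\mu_k\le f_k/2$, then $\mathbb V[S]\ge\mu_k/16$.*

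*Proof.* Write $S=S'+D$, where $S'$ is the size of the sample drawn from $x_1,\dots,x_{n-1}$. Thus $D=1$ if these elements leave room in the bucket of $x_n$, and $D=0$ otherwise. Let $J$ be the indicator of $\rho_n=k$. By symmetry, and because $S'$ is independent of $J$,

$$\operatorname{Cov}(S,Y_k)=n\operatorname{Cov}(S,J)=n\operatorname{Cov}(D,J)=\mu_k\bigl(\mathbb P\{D=1\mid\rho_n=k\}-\mathbb P\{D=1\}\bigr).$$

By Markov's inequality, the first $n-1$ elements fill bucket $k$ with probability at most $\mu_k/f_k\le1/2$. Hence $\mathbb P\{D=1\mid\rho_n=k\}\ge1/2$. Also, $D=1$ implies $x_n\in\mathcal S$, so by symmetry $\mathbb P\{D=1\}\le\mathbb E[S]/n\le1/4$. The covariance is therefore at least $\mu_k/4$. By Cauchy–Schwarz and (1),

$$\mu_k^2/16\le\mathbb V[S]\,\mathbb V[Y_k]\le\mathbb V[S]\,\mu_k.\qquad∎$$

### Proof of Theorem 1

Put $L=\lg(n/b)$ and $m=\lfloor L\rfloor$, so that $L=m+\theta$ and $\mu_i=b2^{L-i}$. Since $\mu_i\ge b$ exactly when $i\le m$,

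$$M=bm+\sum_{i>m}b2^{L-i}=b(m+2^\theta)=bL+b(2^\theta-\theta).$$

The sum in Lemma 1 consists of two geometric series, one on each side of $L$:

$$\sqrt b\,\sum_{i\ge1}2^{-|i-L|/2}\le\frac{2\sqrt b}{1-2^{-1/2}}<7\sqrt b.$$

This proves both claims under (P).

Now assume (I). Permuting the elements does not change the joint distribution of their hash values, so $\mathcal S$ is a random sample. If $n\ge32b$, then $m\ge5$ and

$$\mathbb E[S]/n\le M/n\le(m+2)/2^m<1/4.$$

Bucket $k=\lceil L\rceil+1$ has $b/4<\mu_k\le b/2$, so Lemma 2 gives $\mathbb V[S]\ge b/64$. ∎

This completes the proof of the main theorem. The remaining subsections prove the additional statements.

### Proof of Theorem 2

Put $L=(1-\alpha)\lg n$ and $m=\lfloor L\rfloor$. Then $\mu_i=n^\alpha2^{L-i}$ and $2^{\beta i}=n^\alpha2^{\beta(i-L)}$. Replacing $f_i$ by $2^{\beta i}$ changes each term of $M$ by less than 1, and it leaves the terms with $\mu_i\le1$ unchanged. Hence

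$$M=\sum_{i=1}^m2^{\beta i}+\sum_{i>m}\mu_i+\mathcal O(\log n)=\Bigl(\frac{2^{\beta(1-\theta)}}{2^\beta-1}+2^\theta\Bigr)n^\alpha+\mathcal O(\log n).$$

Since $f_i\le n^\alpha$ for $i\le L$, every term of the sum in Lemma 1 is at most $n^{\alpha/2}2^{-|i-L|/2}$. The sum is thus below $7n^{\alpha/2}$, which proves the claims under (P).

Under (I), $\mathcal S$ is a random sample by symmetry, as before. For large $n$ we have $\mathbb E[S]\le n/4$. Bucket $k=\lceil L\rceil+2$ satisfies $n^\alpha/8<\mu_k\le n^\alpha/4$ and $f_k\ge\lfloor n^\alpha\rfloor\ge n^\alpha/2$. Lemma 2 gives $\mathbb V[S]\ge n^\alpha/128$. ∎

### Proof of Theorem 3

Identify the $n=2^r$ elements with the field $\mathbb F_{2^r}$, written as $r$-bit strings with $0$ as the zero string. Choose $a,c\in\mathbb F_{2^r}$ independently and uniformly. Let $h(x)$ be $ax+c$ followed by fresh independent fair bits. For $x\ne y$, the map $(a,c)\mapsto(ax+c,ay+c)$ is a bijection, so (P) holds.

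If $a\ne0$, every $r$-bit prefix occurs exactly once. Then $Y_i=2^{r-i}$ for $i\le r$, and exactly one element lies beyond bucket $r$. So $S$ equals the constant

$$s=1+\sum_{i=1}^r\min(2^{r-i},b)\le br+1.$$

If $a=0$ and $c\ne0$, all elements share one bucket and $S=b$. If $a=c=0$, the variables $\rho_j-r$ are i.i.d. geometric, so the conditional second moment of $S$ is $\mathcal O(b^2r^2)$ by Theorem 1. Since $\mathbb P\{a=0\}=1/n$, we obtain

$$\mathbb V[S]\le\mathbb E[(S-s)^2]=\mathcal O(b^2r^2/n).\qquad∎$$

### Hash values of finite length

Suppose that hash values have $\ell$ bits and the zero string goes to bucket $\ell+1$. Assume that colliding elements remain distinct, with ties broken at random. Let $S_\ell$ be the resulting sample size.

Appending independent fair bits to each hash value recovers our model. This can change the bucket only for the $T$ elements whose first $\ell$ bits vanish, so $|S-S_\ell|\le T$. With $\varepsilon=n2^{-\ell}$, pairwise independence gives $\|T\|^2\le\varepsilon+\varepsilon^2$.

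If $\ell\ge\lg n+9$, the expectations of $S$ and $S_\ell$ therefore differ by at most $1/16$, and so do their standard deviations. Theorem 1 then holds for $S_\ell$, with $7\sqrt b$, $49b$, and $b/64$ replaced by $8\sqrt b$, $64b$, and $b/256$.
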